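\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\g}{\nabla}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Simple Convergence Proof for Group Federated Learning\\ via Comparison of Consecutive Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group federated learning averages models frequently within groups of nodes and occasionally across groups. \citet{Lee20} stated a convergence bound for it in which the cost of heterogeneity within groups does not grow with the number of group aggregations. Their argument tracks two families of virtual models, and its central tracking lemma is false. We give a short proof that needs no virtual models. It attaches one number to each round, compares consecutive rounds, and telescopes. The bound is recovered with its original assumptions and constants, and its two exponential factors are replaced by a quadratic and a linear one.
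\end{abstract}

\section{Introduction}
\emph{Federated learning} \citep{McMahan17} trains a model by alternating local gradient steps with averaging. In \emph{group} federated learning, the nodes of each group average their models after every \emph{round} of $\tau_1$ steps, and all nodes do so after every $\tau_2$ rounds. The main theorem of \citet{Lee20} bounds the loss of the final model in terms of a local-to-group divergence $\delta$ and a group-to-global divergence $\Delta$. A proof has to meet two challenges:
\begin{itemize}[nosep,leftmargin=12pt]
\item \textbf{Accumulation Challenge}: The coefficient of $\delta$ must be independent of $\tau_2$, although every round adds an error and these errors can build up in parameter space.
\item \textbf{Last-Iterate Challenge}: The bound concerns the final model, although the loss can increase from one round to the next.
\end{itemize}

The original argument asserts that the federated model stays close to centralized gradient descent, uniformly in $\tau_2$. This assertion fails, and we know of no other proof of the theorem. We instead follow the familiar proof for gradient descent: bound the average loss by telescoping, then show that the last loss is not much above the average. The contributions are as follows:
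\begin{itemize}[nosep,leftmargin=12pt]
\item \textbf{Direct Proof} (Appendix~\ref{sec:proof}): We derive the theorem from the textbook inequalities for smooth convex functions.
\item \textbf{Sharper Bound} (Section~\ref{sec:analysis}): The same proof gives polynomial dependence on $\tau_1$ and $\tau_2$.
\item \textbf{Counterexample} (Appendix~\ref{sec:counter}): Two nodes in the plane violate the original tracking lemma.
\end{itemize}

\section{Preliminaries and Related Work}
We recall the algorithm and then review earlier work on each challenge, including the ideas we borrow.

\subsection{Basics of Group Federated Learning}
The nodes are partitioned into groups $\mathcal N^k$. Node $i\in\mathcal N^k$ has a loss $F^k_i:\mathbb R^d\to\mathbb R$ and holds a fraction $p^k_i>0$ of its group's data. Group $k$ holds a fraction $q^k$ of all data. The group and global losses are
\begin{equation}
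F^k\triangleq\sum_{i\in\mathcal N^k}p^k_iF^k_i,\qquad F\triangleq\sum_k q^kF^k,
\end{equation}
and $\w^*$ is a minimizer of $F$. All nodes start at $\w(0)$. At each step, every node replaces its model $\y$ by $\y-\eta\g F^k_i(\y)$. After step $t$, if $\tau_1$ divides $t$, the models in group $k$ are replaced by their $p^k_i$-weighted average $\w^k(t)$. If $\tau_1\tau_2$ also divides $t$, all models are then replaced by the \emph{global model} $\w(t)\triangleq\sum_kq^k\w^k(t)$.

\subsection{Related Work on the Accumulation Challenge}
Comparison with a virtual centralized model was used by \citet{Wang19} and extended to two levels by \citet{Liu19}, whose coefficient of $\delta$ grows with $\tau_2$. The closest work is \citet{Lee20}; its tracking lemma also appears in \citet{Lee20b}. For a single group, \citet{Khaled19} avoid accumulation by telescoping squared distances and bounding the local drift by function values, as we do. Their result concerns the time-averaged model and requires $\eta\le1/(4\beta\tau_1)$ for $\beta$-smooth losses. We also use the standard view of aggregation as a projection in a product space \citep{Pathak20,Malek21} and of local steps as nonexpansive maps \citep{Malinovsky20}.

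\subsection{Related Work on the Last-Iterate Challenge}
The usual passage from average to last iterates costs a logarithmic factor \citep{Shamir13,Cai24}, for which the present theorem has no room. Weighting the $r$-th change of the loss by $r$ is classical for descent methods \citep{Beck09}. Carrying a squared step length with a weight of order $r^2$ follows the potential of \citet{Taylor19} for gradient descent. The corrected loss $\phi$ below is familiar from the optimized gradient method \citep{Kim16,Park23}. What we add is the comparison of two consecutive rounds in Lemma~\ref{lem:last}.

\section{Theoretical Analysis}
\label{sec:analysis}
Section~\ref{sec:defs} fixes the setting, Section~\ref{sec:thm} states the theorem, and Section~\ref{sec:remarks} comments on it.

\subsection{Assumption and Definitions}
\label{sec:defs}
As in \citet{Lee20}, every $F^k_i$ is convex, $\rho$-Lipschitz, and $\beta$-smooth (its gradient is $\beta$-Lipschitz). The divergences are uniform in $\w$, as \citet{Liu19} and \citet{Lee20b} make explicit.

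\begin{definition}[Gradient Divergence]
Let $\delta^k_i\triangleq\sup_\w\norm{\g F^k_i(\w)-\g F^k(\w)}$ and $\Delta^k\triangleq\sup_\w\norm{\g F^k(\w)-\g F(\w)}$. Their averages are
\begin{equation}
\delta^k\triangleq\sum_{i\in\mathcal N^k}p^k_i\delta^k_i,\qquad
\delta\triangleq\sum_kq^k\delta^k,\qquad
\Delta\triangleq\sum_kq^k\Delta^k.
\end{equation}
\end{definition}

Groups do not interact between global aggregations, so the next two definitions concern one fixed group $k$.

\begin{definition}[Stacked Model]
A \emph{stacked model} is a tuple $Y=(\y_i)_{i\in\mathcal N^k}$ of vectors in $\mathbb R^d$. We use the inner product $\ip YZ\triangleq\sum_ip^k_i\ip{\y_i}{\z_i}$ and identify $\x\in\mathbb R^d$ with the constant tuple $(\x,\dots,\x)$. Set
\begin{equation}
\Phi(Y)\triangleq\sum_ip^k_iF^k_i(\y_i),\qquad
Y^+\triangleq Y-\eta\g\Phi(Y),\qquad
\phi(Y)\triangleq\Phi(Y)-\frac\eta2\norm{\g\Phi(Y)}^2.
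\end{equation}
\end{definition}

In this inner product $\g\Phi(Y)=(\g F^k_i(\y_i))_i$. Thus $\Phi$ is convex and $\beta$-smooth, it equals $F^k$ on constant tuples, and $Y\mapsto Y^+$ is one local step at every node. Group aggregation is the orthogonal projection $Y\mapsto\bar Y\triangleq\sum_ip^k_i\y_i$ onto the constant tuples.

\begin{definition}[Round Loss]
Let $h\triangleq\eta\tau_1$ and $\x_0\in\mathbb R^d$. Round $r\ge1$ consists of $Y_0=\x_{r-1}$, the steps $Y_{s+1}=Y_s^+$, and the aggregation $\x_r=\bar Y_{\tau_1}$. Its \emph{round loss} is
\begin{equation}
\psi_r\triangleq\frac1{\tau_1}\sum_{s=0}^{\tau_1-1}\phi(Y_s)+\frac1{2h}\norm{Y_{\tau_1}-\x_r}^2.
\end{equation}
\end{definition}

\subsection{Convergence of Group Federated Learning}
\label{sec:thm}
Eq.~\eqref{eq:orig} below is the bound in Theorem~1 of \citet{Lee20}.

\begin{theorem}
\label{thm:main}
Let $0<\eta\le1/\beta$, let $T=L\tau_1\tau_2$ for an integer $L\ge1$, and let $1/\omega\triangleq\max_{1\le l\le L}\norm{\w((l-1)\tau_1\tau_2)-\w^*}^2$. Then
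\begin{align}
F(\w(T))-F(\w^*)
&\le\frac1{2\tau_1\tau_2\eta\omega}+\rho\delta\eta\Bigl(\tau_1+\binom{\tau_1}2\eta\beta\Bigr)+\rho\Delta\eta\tau_1\tau_2\label{eq:new}\\
&\le\frac1{2\tau_1\tau_2\eta\omega}+\rho\Bigl(\frac\delta\beta\bigl((\eta\beta+1)^{\tau_1}-1\bigr)+\frac\Delta\beta\bigl((\eta\beta+1)^{\tau_1\tau_2}-1\bigr)\Bigr).\label{eq:orig}
\end{align}
\end{theorem}
\begin{proof}
The complete proof is in Appendix~\ref{sec:proof}.
\end{proof}

\subsection{Interpretation of the Result}
\label{sec:remarks}
\begin{remark}[Agreement with the Original Statement]
\citet{Lee20} define $\omega$ through their virtual global model at the times $(l-1)\tau_1\tau_2$, where it equals $\w$, so the two definitions agree. Their proof also takes $T$ to be a time of global aggregation, which is when a global model is formed. The bound cannot be meant for arbitrary $T$: with one node and $T$ fixed, its right side tends to $0$ as $\tau_2\to\infty$ while its left side is unchanged.
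\end{remark}

\begin{remark}[Source of the Simplification]
The original route needs virtual group models, virtual global models, an exponential error recursion for each family, and a separate convergence analysis of the virtual global model. Here only the actual iterates appear, and only one level is analyzed. The second level costs a single completion of a square.
\end{remark}

\begin{remark}[Weight of $\Delta$]
In Eq.~\eqref{eq:new}, the coefficient of $\Delta$ is linear in $\tau_2$ and that of $\delta$ is independent of $\tau_2$. This supports the advice of \citet{Lee20} to choose groups with small $\Delta$.
\end{remark}

\section{Conclusion}
The convergence bound for group federated learning holds, in a stronger form, even though the federated model can move far from its centralized counterpart. Comparing each round with the preceding one controls the final loss directly and makes virtual models unnecessary.

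\appendix
\section{Convergence of Group Federated Learning}
\label{sec:proof}

\subsection{Proof Sketch}
The proof has three steps.
\begin{itemize}[nosep,leftmargin=12pt]
\item \textbf{Step 1} (One Round): The round loss satisfies a telescoping bound and nearly dominates the group loss (Lemma~\ref{lem:round}).
\item \textbf{Step 2} (Consecutive Rounds): The last round loss is not much above the average one (Lemma~\ref{lem:last}).
\item \textbf{Step 3} (All Groups): We pass from $F^k$ to $F$ and average over the groups.
\end{itemize}
For Steps 1 and 2, fix a group $k$. Sums over $s$ run from $0$ to $\tau_1-1$, and we abbreviate
\[
\sigma\triangleq\sqrt{\rho\delta^k},\qquad \eps\triangleq\frac{h\sigma^2}2,\qquad \mu\triangleq1+\frac{\eta\beta(\tau_1-1)}2.
\]

\begin{lemma}
\label{lem:round}
In every round $r$ and for every $\uu\in\mathbb R^d$,
\begin{align}
2h\bigl(\psi_r-F^k(\uu)\bigr)&\le\norm{\x_{r-1}-\uu}^2-\norm{\x_r-\uu}^2,\label{eq:tele}\\
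F^k(\x_r)&\le\psi_r+\eps,\label{eq:dom}\\
\textstyle\sum_s\norm{Y_s-\x_{r-1}}^2&\le h(\tau_1-1)\bigl(F^k(\x_{r-1})-\psi_r+\eps\bigr).\label{eq:drift}
\end{align}
\end{lemma}

\begin{lemma}
\label{lem:last}
The round losses satisfy $\psi_{\tau_2}\le\frac1{\tau_2}\sum_{r=1}^{\tau_2}\psi_r+(2\mu-1)\eps$.
\end{lemma}

The only result we cite is that a convex $\beta$-smooth function on a Euclidean space satisfies
\begin{equation}
\label{eq:book}
\frac1{2\beta}\norm{\g\Phi(Z)-\g\Phi(Y)}^2\le\Phi(Z)-\Phi(Y)-\ip{\g\Phi(Y)}{Z-Y}\le\frac\beta2\norm{Z-Y}^2
\end{equation}
for all $Y,Z$ \citep[Theorem~2.1.5]{Nesterov04}. For $\eta\le1/\beta$, it gives the usual facts about a gradient step:
\begin{align}
\Phi(Y^+)&\le\phi(Y)\le\Phi(Y),\tag{a}\label{a}\\
2\eta\bigl(\phi(Y)-\Phi(Z)\bigr)&\le\norm{Y-Z}^2-\norm{Y^+-Z}^2,\tag{b}\label{b}\\
\eta\bigl(\phi(Y)-\phi(Z)\bigr)&\le\ip{Y-Y^+}{Y^+-Z^+},\tag{c}\label{c}\\
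\norm{(Y^+-Z^+)-(Y-Z)}^2&\le\eta\beta\bigl(\norm{Y-Z}^2-\norm{Y^+-Z^+}^2\bigr).\tag{d}\label{d}
\end{align}
Indeed, \eqref{a} follows from the upper bound in Eq.~\eqref{eq:book} at $Z=Y^+$. When expanded, \eqref{b} is convexity, and \eqref{c} is the lower bound with $1/\beta$ weakened to $\eta$. For \eqref{d}, let $G=\g\Phi(Y)-\g\Phi(Z)$. Adding the lower bounds for $(Y,Z)$ and $(Z,Y)$ gives $\ip G{Y-Z}\ge\norm G^2/\beta$, so the difference of squares in \eqref{d} is $2\eta\ip G{Y-Z}-\eta^2\norm G^2\ge\eta\norm G^2/\beta$.

\subsection{Proof of Lemma~\ref{lem:round}}
Let $m\triangleq\frac1{\tau_1}\sum_s\phi(Y_s)$ and $V_s\triangleq\norm{Y_s-\bar Y_s}$, so that $\psi_r=m+V_{\tau_1}^2/(2h)$. Summing \eqref{b} with $Z=\uu$ and using $\norm{Y_{\tau_1}-\uu}^2=V_{\tau_1}^2+\norm{\x_r-\uu}^2$ gives Eq.~\eqref{eq:tele}.

For $\x\in\mathbb R^d$, the projection of $\g\Phi(\x)$ onto the constant tuples is $\g F^k(\x)$. Hence
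\begin{equation}
\label{eq:sigma}
\norm{\g\Phi(\x)-\g F^k(\x)}^2=\ip{\g\Phi(\x)-\g F^k(\x)}{\g\Phi(\x)}\le\sum_ip^k_i\delta^k_i\rho=\sigma^2.
\end{equation}
By \eqref{a}, the values $\phi(Y_s)$ are nonincreasing and $\Phi(Y_{\tau_1})\le m$. Since $\x_r-Y_{\tau_1}$ is orthogonal to the constant tuple $\g F^k(\x_r)$, convexity and Eq.~\eqref{eq:sigma} give Eq.~\eqref{eq:dom}:
\[
F^k(\x_r)\le\Phi(Y_{\tau_1})+\ip{\g\Phi(\x_r)}{\x_r-Y_{\tau_1}}\le m+\sigma V_{\tau_1}\le\psi_r+\eps.
\]

Finally, $V_{s+1}$ is the distance from $Y_s^+$ to the constant tuples, and a gradient step is nonexpansive by \eqref{d}. Therefore
\[
V_{s+1}\le\norm{Y_s^+-(\bar Y_s-\eta\g F^k(\bar Y_s))}\le\norm{Y_s^+-(\bar Y_s)^+}+\eta\sigma\le V_s+\eta\sigma.
\]
As $V_0=0$, we get $V_{\tau_1}\le h\sigma$, that is, $m\ge\psi_r-\eps$. Now sum \eqref{b} with $Z=\x_{r-1}$ over the first $s$ steps. The first $s$ values of $\phi$ add up to at least $sm$, so
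\[
\norm{Y_s-\x_{r-1}}^2\le2\eta s\bigl(F^k(\x_{r-1})-\psi_r+\eps\bigr).
\]
Summing over $s$ gives Eq.~\eqref{eq:drift}.\qed

\subsection{Proof of Lemma~\ref{lem:last}}
For $r\ge1$, let $J_r\triangleq\psi_{r+1}-\psi_r$ and $e_r\triangleq\norm{\x_r-\x_{r-1}}^2/(2h)$. Eq.~\eqref{eq:tele} for round $r+1$ with $\uu=\x_r$, followed by Eq.~\eqref{eq:dom}, gives
\begin{equation}
\label{eq:crude}
e_{r+1}\le F^k(\x_r)-\psi_{r+1}\le\eps-J_r.
\end{equation}

This will handle the early rounds. For the later ones, let $Y_s$ and $Y'_s$ be the iterates of rounds $r+1$ and $r$, and put $P_s\triangleq Y_s-\x_r$ and $D_s\triangleq Y_s-Y'_s$. Then $P_0=0$, $D_0=\x_r-\x_{r-1}$, and $\bar D_{\tau_1}=\x_{r+1}-\x_r$. Bound the $\phi$-terms of $hJ_r$ by \eqref{c}. Bound its quadratic terms by $\frac12\norm A^2-\frac12\norm B^2\le\ip A{A-B}$, where $B=Y'_{\tau_1}-\x_r$, and $A=Y_{\tau_1}-\x_{r+1}$ is orthogonal to the constant tuples. Summation by parts then yields
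\begin{align*}
hJ_r&\le\sum_s\ip{P_s-P_{s+1}}{D_{s+1}}+\ip{Y_{\tau_1}-\x_{r+1}}{D_{\tau_1}}\\
&=\sum_s\ip{P_s}{D_{s+1}-D_s}+\ip{\x_r-\x_{r+1}}{D_{\tau_1}}
=\sum_s\ip{P_s}{D_{s+1}-D_s}-2he_{r+1}.
\end{align*}
For any $c\ge0$, Young's inequality and \eqref{d} give
\[
c\ip{P_s}{D_{s+1}-D_s}\le\frac{\eta\beta}2\norm{P_s}^2+\frac{c^2}2\bigl(\norm{D_s}^2-\norm{D_{s+1}}^2\bigr).
\]
Here $\norm{D_0}^2=2he_r$ and $\norm{D_{\tau_1}}^2\ge2he_{r+1}$, while $\sum_s\norm{P_s}^2\le h(\tau_1-1)(2\eps-J_r)$ by Eq.~\eqref{eq:drift} and \eqref{eq:crude}. Consequently,
\[
cJ_r\le(\mu-1)(2\eps-J_r)+c^2(e_r-e_{r+1})-2ce_{r+1}.
\]
Adding $J_r\le\eps-e_{r+1}$ from Eq.~\eqref{eq:crude}, we obtain
\begin{equation}
\label{eq:key}
(c+\mu)J_r\le c^2e_r-(c+1)^2e_{r+1}+(2\mu-1)\eps.
\end{equation}

Let $c_r\triangleq\max\{r-\mu,0\}$. Then, for every $r\ge1$,
\begin{equation}
\label{eq:weighted}
rJ_r\le c_r^2e_r-c_{r+1}^2e_{r+1}+(2\mu-1)\eps.
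\end{equation}
For $r\ge\mu$, this is Eq.~\eqref{eq:key} with $c=c_r$. For $r<\mu$, it follows from $r$ times Eq.~\eqref{eq:crude}, because $c_{r+1}^2\le1\le r\le2\mu-1$. Sum Eq.~\eqref{eq:weighted} over $1\le r<\tau_2$. The left side is $\tau_2\psi_{\tau_2}-\sum_{r=1}^{\tau_2}\psi_r$, and the right side is at most $\tau_2(2\mu-1)\eps$ since $c_1=0$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
Start every group at $\x_0=\w(T-\tau_1\tau_2)$, so that $\norm{\x_0-\w^*}^2\le1/\omega$ and $\x_{\tau_2}=\w^k(T)$. Let $R_k\triangleq\norm{\w^k(T)-\w^*}$. Eq.~\eqref{eq:dom}, Lemma~\ref{lem:last}, and the sum of Eq.~\eqref{eq:tele} over $r$ with $\uu=\w^*$ give
\[
F^k(\w^k(T))-F^k(\w^*)\le\frac{1/\omega-R_k^2}{2h\tau_2}+\mu h\rho\delta^k.
\]
The function $F-F^k$ is $\Delta^k$-Lipschitz, so replacing $F^k$ by $F$ on the left costs at most $\Delta^kR_k$. Since $\Delta^k\le2\rho$,
\[
\Delta^kR_k-\frac{R_k^2}{2h\tau_2}\le\frac{h\tau_2(\Delta^k)^2}2\le h\tau_2\rho\Delta^k.
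\]
Averaging with the weights $q^k$ and using the convexity of $F$, we conclude that
\[
F(\w(T))-F(\w^*)\le\frac1{2h\tau_2\omega}+\mu h\rho\delta+h\tau_2\rho\Delta,
\]
which is Eq.~\eqref{eq:new}. Eq.~\eqref{eq:orig} follows from the binomial bound $\frac1\beta((\eta\beta+1)^n-1)\ge\eta\bigl(n+\binom n2\eta\beta\bigr)$ at $n=\tau_1$ and $n=\tau_1\tau_2$.\qed

\section{Counterexample to the Original Tracking Lemma}
\label{sec:counter}
This appendix is not used in the proof. Let $\vv(t)$ be gradient descent on $F$ from $\w(0)$. Lemma~2 of \citet{Lee20} claims that, for $t\le\tau_1\tau_2$,
\begin{equation}
\label{eq:false}
\norm{\w(t)-\vv(t)}\le\frac\delta\beta\bigl((\eta\beta+1)^{\tau_1}-1\bigr)+\frac\Delta\beta\bigl((\eta\beta+1)^{\tau_1\tau_2}-1\bigr).
\end{equation}
Its derivation treats each virtual group model as one uninterrupted gradient trajectory. That model is in fact reset at every group aggregation, and the resulting jumps are not counted.

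Let $H(u)=u^2/2$ for $|u|\le1$ and $H(u)=|u|-1/2$ otherwise. Take one group of two equally weighted nodes with
\[
F_\pm(x,z)=H(ax\pm z)\pm z,\qquad a=1/15.
\]
These losses are convex, $3$-Lipschitz, and $2$-smooth, with $\Delta=0$ and $\delta\le3$. Choose $\beta=2$, $\eta=1/2$, $\tau_1=2$, and $\w(0)=(0,0)$. The origin minimizes $F$, so $\vv(t)=0$, and Eq.~\eqref{eq:false} would imply $\norm{\w(2\tau_2)}\le9/2$ for all $\tau_2$.

Suppose a round starts at $(x,0)$ with $u=ax\in[0,1]$. After one step, the argument of $H$ at either node is $u'=((1-a^2)u-1)/2\in[-\frac12,0]$. After two steps, both nodes have first coordinate $x-a(u+u')/2$, and their second coordinates cancel in the average. The round therefore maps
\[
u\longmapsto u+\frac{a^2}4\bigl(1-(3-a^2)u\bigr).
\]
From $u=0$, these iterates increase to $1/(3-a^2)\in(\frac13,1)$. Hence $\norm{\w(2\tau_2)}=u/a>5$ for all large $\tau_2$, contradicting Eq.~\eqref{eq:false}.

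\end{document}
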